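# Facets for the Delivery Man Problem with closed time windows and at later positions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper deals with the sequential assignment formulation of the Delivery Man Problem with Time Windows. Heilporn, Cordeau and Laporte derived facets for it when customers have no deadlines, but found none for the time window constraints of positions $3,\dots,n$. We treat closed windows as well as open ones, and all positions. Any time constraint of the model can be strengthened into a facet as soon as it is irredundant for one strictly feasible path. This condition is also necessary when every feasible path is strictly feasible. For closed windows, $n+5$ of the strengthened inequalities are given in closed form. When all customer orders are strictly feasible, a facet bounding the $t$th service time from below, if one exists, can be computed in polynomial time for fixed $t$, and for all $t$ if travel times between customers are equal. For arbitrary $t$ and travel times, deciding its existence is NP-complete.

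*Keywords:* Delivery Man Problem; Time windows; Polyhedral analysis; Lifting; Mixed integer linear programming

## 1. Introduction

In the *Delivery Man Problem with Time Windows* (DMPTW), a vehicle leaves a depot $0$ and visits each customer of $N=\{1,\dots,n\}$ once. Going from $i$ to $j$ takes $c_{ij}\ge0$ time units. Service at node $j$ must start in the window $[e_j,l_j]$, and the vehicle may wait. The objective is to minimize the sum, over all customers, of the time elapsed between the departure from the depot and the start of service. We assume that $n\ge3$ and $e_0<l_0<\infty$. The customer windows are either all *closed* ($l_j<\infty$) or all *open* ($l_j=\infty$).

Without time windows, the problem is a special case of the Time-Dependent Traveling Salesman Problem of Picard and Queyranne [1]. Abeledo et al. [2] determined the dimension of the associated polytope and several families of its facets. Further facets are due to Miranda-Bront et al. [3], and Soulignac [4] recently used generalizations of the cuts of [2] in an exact algorithm. None of these inequalities involves time variables. Time variables indexed by positions were studied in machine scheduling by Lasserre and Queyranne [5] and by Queyranne and Schulz [6].

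With closed windows, finding a feasible path is NP-hard [7]. For a formulation in arc variables, Ascheuer et al. [8] showed that even one window makes the dimension NP-hard to determine. Heilporn et al. [9] therefore restricted their polyhedral study of the DMPTW to open windows. They obtained facets from the schedule compatibility constraints, the depot window, and the lower bounds on the first two service times. They noted that the lower bounds at positions $3,\dots,n$ do not define facets, and they regarded closed windows as beyond the reach of such an analysis. We know of no later work removing either restriction.

Our purpose is to remove both. The main result, Proposition 2, gives a facet criterion for every time constraint of the model and requires no knowledge of the dimension. It yields closed-form facets for closed windows and contains Propositions 2–6 of [9] as special cases. For open windows, we also determine exactly when these inequalities and one more, added to the path polytope, give a complete description. We then construct facets at positions $t\ge3$ for instances in which every customer order is strictly feasible, a class containing the one studied in [9]. The construction is polynomial for fixed $t$. Its exponential dependence on $t$ is optimal under the Exponential Time Hypothesis (ETH), but disappears when travel times between customers are equal.

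Section 2 recalls the model, and Section 3 contains the polyhedral study. Algorithms and complexity results are given in Sections 4 and 5, and conclusions in Section 6. The proof of one lemma is deferred to the Appendix.

## 2. Sequential assignment formulation

Let $\sigma_0$ be the departure time and $\sigma_t$ the service time of the $t$th customer. For distinct $i,j\in N$ and $t=2,\dots,n$, the binary variable $w^t_{ij}$ equals 1 if $i$ and $j$ occupy positions $t-1$ and $t$. These variables make up *layer* $t$. We write $y_{j1}=\sum_i w^2_{ji}$ and $y_{jt}=\sum_i w^t_{ij}$ for $t\ge2$. The model of [9] minimizes $\sum_t(\sigma_t-\sigma_0)$ subject to:

$$\sum_{t=1}^n y_{jt}=1\qquad j\in N \tag{1}$$

$$\sum_i w^t_{ij}=\sum_i w^{t+1}_{ji}\qquad j\in N,\ t=2,\dots,n-1 \tag{2}$$

$$\sigma_1-\sigma_0\ge\sum_j c_{0j}y_{j1},\qquad \sigma_t-\sigma_{t-1}\ge\sum_{i,j}c_{ij}w^t_{ij}\qquad t=2,\dots,n \tag{3}$$

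$$\sigma_0\ge e_0,\qquad \sigma_t\ge\sum_j e_jy_{jt}\qquad t=1,\dots,n \tag{4}$$

$$\sigma_0\le l_0,\qquad \sigma_t\le\sum_j l_jy_{jt}\qquad t=1,\dots,n. \tag{5}$$

We call (3)–(5) the *time constraints*. For open windows, only the first constraint of (5) is present.

The binary solutions of (1) and (2) are the incidence vectors $w(\pi)$ of the *paths* $\pi=(\pi_1,\dots,\pi_n)$, that is, of the orderings of $N$. We set $\pi_0=0$. A *schedule* of $\pi$ is a vector $\sigma$ such that $(\sigma,w(\pi))$ satisfies (3)–(5), and $\pi$ is *feasible* if it has one. Let $\mathcal P$ be the convex hull of all these pairs, and $\mathcal Q$ the convex hull of the vectors $w(\pi)$ of feasible paths. A linear function $a\cdot w$ is called a *form*. Since $\sum_jy_{jt}=1$ on every path, constants can be written as forms.

The earliest and latest service times along $\pi$ are given by

$$E_0=e_0,\qquad E_t=\max\{e_{\pi_t},\,E_{t-1}+c_{\pi_{t-1}\pi_t}\},$$

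$$L_n=l_{\pi_n},\qquad L_t=\min\{l_{\pi_t},\,L_{t+1}-c_{\pi_t\pi_{t+1}}\}.$$

A path is feasible if and only if $E_t\le l_{\pi_t}$ for $t=0,\dots,n$. It is *strictly feasible* if all these inequalities are strict. It *waits at position* $t$ if $E_{t-1}+c_{\pi_{t-1}\pi_t}<e_{\pi_t}$.

An instance is *regular* if every feasible path is strictly feasible, and *wide* if all $n!$ paths are strictly feasible. Instances with open windows are wide. Any instance with integer data becomes regular, with the same feasible paths, when $1/2$ is added to each deadline.

**Lemma 1** (Abeledo et al. [2]). *For $n\ge5$, the convex hull of all $n!$ vectors $w(\pi)$ has dimension $n(n-1)(n-2)$, and its affine hull is defined by (1) and (2).*

## 3. Polyhedral study

### 3.1. Arbitrary time windows

Write a time constraint as $\alpha\cdot\sigma\ge a^0\cdot w$, and call $\alpha\cdot\sigma$ its *time part*. A feasible path $\pi$ is *critical*

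- for constraint (3) at position $t$, if $l_{\pi_{t-1}}+c_{\pi_{t-1}\pi_t}>e_{\pi_t}$;
- for constraint (4) at position $t$, if $t=0$ or $\pi$ waits at position $t$;
- for constraint (5) at position $t$, if $t=n$ or $l_{\pi_t}+c_{\pi_t\pi_{t+1}}<L_{t+1}$.

Let $f(\pi)$ be the minimum of $\alpha\cdot\sigma$ over the schedules of $\pi$. An inequality $\alpha\cdot\sigma\ge a\cdot w$ is valid if and only if $a\cdot w(\pi)\le f(\pi)$ for all feasible $\pi$. The paths for which equality holds are its *tight paths*. A *strengthening* of this inequality is a valid inequality with the same time part that is tight on all these paths. Finally, a set of feasible paths is *spanning* if every form that vanishes on it vanishes on all feasible paths.

**Lemma 2.** *Let $\pi$ be a feasible path.*

(a) *For constraints (3), (4) and (5) at position $t$, the value $f(\pi)$ is respectively*
$$\max\{c_{\pi_{t-1}\pi_t},\ e_{\pi_t}-l_{\pi_{t-1}}\},\qquad E_t,\qquad -L_t.$$

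(b) *If $\pi$ is strictly feasible, it has a schedule satisfying all time constraints strictly. If it is also critical for a constraint, it has a schedule satisfying that constraint at equality and all the others strictly.*

**Proof.** Let $C_t=\sum_{s=1}^tc_{\pi_{s-1}\pi_s}$, and set
$$z_t=\sigma_t-C_t,\qquad r_t=e_{\pi_t}-C_t,\qquad d_t=l_{\pi_t}-C_t,\qquad R_t=\max_{s\le t}r_s=E_t-C_t.$$
The time constraints become $z_0\le\dots\le z_n$ and $r_t\le z_t\le d_t$. Feasibility means that $R_t\le d_t$ for all $t$.

In (a), the values for (4) and (5) follow from the recursions for $E_t$ and $L_t$. For (3), every schedule satisfies $z_t-z_{t-1}\ge\max\{0,r_t-d_{t-1}\}$. Equality is attained by taking $z_{t-1}=\min\{R_t,d_{t-1}\}$ and $z_s=R_s$ for $s\ne t-1$.

For (b), the point $z_s=R_s+(s+1)\epsilon$, with $\epsilon>0$ small, satisfies all constraints strictly. We modify it according to the constraint considered.

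- If $\pi$ is critical for (3), then $R_t<d_{t-1}$, and we raise $z_{t-1}$ to $z_t$.
- If $\pi$ is critical for (4), then $t=0$ or $r_t>R_{t-1}$, and we lower $z_t$ to $r_t$.
- For (5) with closed windows, we apply the previous case after reversing the order of the indices and the signs. With open windows, we take $z_0=l_0$ and large increasing values for $z_1,\dots,z_n$. □

**Proposition 1.** *If some path is strictly feasible, then every equation valid for $\mathcal P$ has zero time part, and $\dim\mathcal P=\dim\mathcal Q+n+1$. In particular, $\dim \mathcal P=n^3-3n^2+3n+1$ for wide instances with $n\ge5$.*

**Proof.** By Lemma 2(b), the schedules of that path form a full-dimensional set. Hence the affine hull of $\mathcal P$ is $\mathbb R^{n+1}\times\operatorname{aff}\mathcal Q$. The last statement follows from Lemma 1. □

This value exceeds by one the dimension stated in [9, Proposition 1]. The count made there omits one dependency: the two families of assignment equations have the same sum. The facets of [9] remain correct, as Corollary 1 will show.

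We can now state the main result.

**Proposition 2.** *Consider any time constraint, with time part $\alpha\cdot\sigma$, under closed or open windows.*

(a) *A valid inequality $\alpha\cdot\sigma\ge a\cdot w$ defines a facet of $\mathcal P$ if its tight paths are spanning and one of them is strictly feasible and critical.*

(b) *If some strictly feasible path is critical, then the constraint has a facet-defining strengthening. Moreover, it is implied by these strengthenings together with $w\in\mathcal Q$.*

(c) *For a regular instance, the conditions of (a) are also necessary. A facet with time part $\alpha\cdot\sigma$ then exists if and only if some feasible path is critical.*

**Proof.** (a) Let $F$ be the face defined by the inequality, and let $\pi$ be tight, strictly feasible and critical. Suppose that $\beta\cdot\sigma=b\cdot w$ holds on $F$. By Lemma 2(b), the schedules of $\pi$ that lie in $F$ contain a relatively open subset of the hyperplane $\alpha\cdot\sigma=f(\pi)$. Hence $\beta=\mu\alpha$ for some $\mu$.

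The form $(b-\mu a)\cdot w$ then vanishes on all tight paths, and therefore on $\mathcal Q$. Thus every equation of $F$ is a multiple of $\alpha\cdot\sigma=a\cdot w$ plus an equation of $\mathcal P$. Since $F\ne\mathcal P$ by Proposition 1, $F$ is a facet.

(b) The coefficient vectors of the strengthenings form the polyhedron
$$D=\{a:\ a\cdot w(\pi)\le f(\pi)\text{ for all feasible }\pi,\text{ with equality whenever }a^0\cdot w(\pi)=f(\pi)\},$$
which contains $a^0$. Its lineality space consists of the forms vanishing on all feasible paths. If $a$ belongs to a minimal face of $D$, the constraints active at $a$ have this same null space. In other words, the tight paths of $a$ are spanning.

These paths include the strictly feasible critical path, which is tight for $a^0$ by Lemma 2(b). Hence $a$ defines a facet by (a). For any $w\in\mathcal Q$, the function $a\mapsto a\cdot w$ is bounded above on $D$. Its maximum is attained on a minimal face and is at least $a^0\cdot w$, which proves the second claim.

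(c) Suppose that the inequality defines a facet $F$. Every equation of $F$ is then a multiple of $\alpha\cdot\sigma=a\cdot w$ plus an equation of $\mathcal P$. By Proposition 1, its time part is a multiple of $\alpha\cdot\sigma$, and it holds on all of $\mathcal P$ if this multiple is zero. A form vanishing on the tight paths vanishes on $F$, and hence on $\mathcal P$. The tight paths are therefore spanning.

Assume that none of them is critical. The face $F$ is the convex hull of feasible points $(\sigma,w(\pi))$ with $\pi$ tight and $\alpha\cdot\sigma=f(\pi)$. Lemma 2(a) gives the following at each such point.

- For (3), we have $\sigma_t-\sigma_{t-1}=e_{\pi_t}-l_{\pi_{t-1}}$, which forces (4) to hold at equality at position $t$.
- For (4), we have $\sigma_t=E_{t-1}+c_{\pi_{t-1}\pi_t}$, which forces (3) to hold at equality at position $t$.
- For (5), we have $\sigma_t=L_{t+1}-c_{\pi_t\pi_{t+1}}$, which forces (3) to hold at equality at position $t+1$.

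In each case $F$ satisfies an equation whose time part is not a multiple of $\alpha\cdot\sigma$, a contradiction. The last statement follows from (b). □

When $f$ is itself a form, the strengthening can be written down. Let $\bar e_j=\max\{e_j,e_0+c_{0j}\}$, and consider

$$\sigma_1-\sigma_0\ge\sum_j\max\{c_{0j},e_j-l_0\}\,y_{j1} \tag{6}$$

$$\sigma_t-\sigma_{t-1}\ge\sum_{i,j}\max\{c_{ij},e_j-l_i\}\,w^t_{ij}\qquad t=2,\dots,n \tag{7}$$

$$\sigma_0\ge e_0,\qquad\sigma_1\ge\sum_j\bar e_jy_{j1},\qquad \sigma_2\ge\sum_{i,j}\max\{e_j,\bar e_i+c_{ij}\}\,w^2_{ij} \tag{8}$$

$$\sigma_n\le\sum_jl_jy_{jn},\qquad \sigma_{n-1}\le\sum_{i,j}\min\{l_i,l_j-c_{ij}\}\,w^n_{ij}\qquad\text{(closed windows)} \tag{9}$$

$$\sigma_0\le l_0\qquad\text{(open windows).} \tag{10}$$

**Corollary 1.** *Each of the inequalities (6)–(10) defines a facet of $\mathcal P$ if some strictly feasible path is critical for the time constraint with the same time part. For regular instances, this condition is also necessary.*

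**Proof.** By Lemma 2(a), each inequality is valid and tight on every feasible path. Apply Proposition 2(a) and (c). □

For open windows with $\bar e_j=e_j$, Corollary 1 gives Propositions 2–6 of [9]. For closed windows, it covers $n+5$ inequalities. The facet property of each is certified by a single path, even though $\dim\mathcal P$ is unknown.

Coefficients that account for forced waiting, as in (7), are not new. Related ones appear in the liftings of Desrochers and Laporte [10], and the same device is used by Golak and Schulz [11]. The contribution here is the facet property.

### 3.2. A complete description

The next result identifies the open instances for which the closed-form inequalities capture all restrictions on the service times. It uses one further inequality:

$$\sigma_2-\sigma_0\ge\sum_{i,j}\max\{c_{0i}+c_{ij},\ e_i+c_{ij}-l_0,\ e_j-l_0\}\,w^2_{ij}. \tag{11}$$

In the notation of Lemma 2, it reads $z_2-z_0\ge(R_2-l_0)^+$ on each path, where $x^+=\max\{x,0\}$. It is therefore valid.

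**Proposition 3.** *For open windows, $\mathcal P$ is described by $w\in\mathcal Q$, (6)–(8), (10) and (11) if and only if no path waits at a position $t\ge3$.*

**Proof.** If a path waits at a position $t\ge3$, Proposition 2(b) gives a facet with time part $\sigma_t$. By Proposition 1, no inequality of the system defines it.

Conversely, suppose that no such path exists, so that $R_t=R_2$ for all $t\ge2$. Let $(\sigma,w)$ satisfy the system. Write $w$ as a convex combination of paths with positive weights, and let $\langle U\rangle$ denote the corresponding average of a function $U$ of the path. With $z_t=\sigma_t-\langle C_t\rangle$, the system gives
$$e_0\le z_0\le l_0,\qquad z_0\le\dots\le z_n,$$
$$z_q\ge\langle R_q\rangle,\qquad z_q-z_0\ge\langle(R_q-l_0)^+\rangle\qquad q=1,2.$$

Given a pointwise nondecreasing sequence of functions of the path, linear interpolation between consecutive terms produces a *chain*. Its members are ordered pointwise as their averages are, and every intermediate average is attained. Choose $Z_0$ with average $z_0$ on the chain through
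$$e_0\le\min\{R_1,l_0\}\le\min\{R_2,l_0\}\le l_0,$$
and set $Y_q=\max\{Z_0,R_q\}$ for $q=1,2$.

If $Z_0\le\min\{R_q,l_0\}$ on all paths of the combination, then $Y_q=R_q$. Otherwise the reverse inequality holds on all of them, and $Y_q=Z_0+(R_q-l_0)^+$. In both cases $\langle Y_q\rangle\le z_q$.

For $t\ge1$, we can thus choose $Z_t$ with average $z_t$ on the chain through $Y_1\le Y_2\le Y_2+1\le Y_2+2\le\cdots$. Then $Z_0\le\dots\le Z_n$ and $Z_t\ge R_t$ for all $t$. Hence $Z(\pi)+C(\pi)$ is a schedule of $\pi$, and $(\sigma,w)$ is the average of the resulting feasible points. □

### 3.3. Positions 3 to $n$

From now on, the instance is wide and $t\ge3$. Heilporn et al. [9] strengthened (4) into

$$\sigma_t\ge\sum_{i,j}\max\{e_j,e_i+c_{ij}\}\,w^t_{ij}. \tag{12}$$

With positive travel times, (12) never defines a facet. Indeed, if $e_m=\max_{j\in N}e_j$, no path starting with $m$ is tight, so the tight paths are not spanning. Other layers must therefore be lifted.

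We need the following terminology. Given a path $\rho$ and a nonempty set $I$ of positions, let $S=\{\rho_s:s\in I\}$, and let $\Pi(\rho,I)$ be the set of paths that agree with $\rho$ on $I$. A variable $w^s_{ij}$ is *local* if $\{i,j\}\cap S\ne\emptyset$ or $\{s-1,s\}\cap I\ne\emptyset$. A form is local if it uses only local variables.

**Lemma 3.** *Let $B(\pi)=b\cdot w(\pi)$.*

(a) *Suppose that $n\ge\max\{7,t+4\}$ and that $B(\pi)$ depends only on $\pi_1,\dots,\pi_t$. Then $B$ agrees on all paths with a form in layers $2,\dots,t$.*

(b) *Suppose that $n-|I|\ge7$ and that $B$ is constant on $\Pi(\rho,I)$. Then $B$ agrees on all paths with a local form.*

The proof is given in the Appendix.

We now apply sequential lifting [12] in an order that makes the lifted inequality a facet of the whole of $\mathcal P$. Suppose that some path waits at position $t$. Number the customers so that $(1,\dots,n)$ is such a path, and read their numbers modulo $n$. An *arc* is a triple $(i,j,s)$ with $i\ne j$ and $2\le s\le t$. It is

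- a *step* if $j=i+1$ and $s<t$;
- *backward* if $j\in\{i-1,\dots,i-s+2\}$, a set that is empty for $s=2$;
- *ordinary* otherwise.

List the steps first, then the ordinary arcs by decreasing $s$, and then the backward arcs, breaking ties arbitrarily. A *prefix* is a sequence $p$ of $t$ distinct customers, identified with its $t-1$ arcs. It determines the value $E_t(p)$. Steps receive coefficient 0. For each other arc $g$, taken in the listed order, set

$$a_g=\min\Big\{E_t(p)-\sum_{g'\in p\setminus\{g\}}a_{g'}\ :\ p\text{ is a prefix whose last listed arc is }g\Big\}. \tag{13}$$

**Proposition 4.** *Consider a wide instance with $t\ge3$ and $n\ge4t-3$, numbered so that $(1,\dots,n)$ waits at position $t$. Then the coefficients (13) are finite, and*
$$\sigma_t\ge\sum_{s=2}^t\sum_{i,j}a_{(i,j,s)}w^s_{ij} \tag{14}$$
*defines a facet of $\mathcal P$.*

**Proof.** A partial prefix can always be extended at either end by an arc that is not backward, since at most $(t-1)+(t-2)<n$ customers are excluded. Any backward arc can be completed into a prefix in this way. An ordinary arc $(i,j,s)$ is first preceded by the steps through $i-s+2,\dots,i$, and then extended to the right. In both cases all added arcs are listed earlier, so the minimum in (13) is over a nonempty set.

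Every prefix contains an arc of layer $t$, so its last listed arc is not a step. Hence (14) is valid by (13).

For an ordinary arc $(i,k,t)$, the only prefix allowed in (13) is $(i-t+2,\dots,i,k)$. Consequently, every path that starts with $t-1$ cyclically consecutive customers is tight. This includes the critical path $(1,\dots,n)$. By Proposition 2(a), it remains to show that the tight paths are spanning.

Let $B(\pi)=b\cdot w(\pi)$ vanish on the tight paths, and let $t<s<n$. The change in $B$ caused by exchanging positions $s$ and $s+1$ depends only on the customers at positions $s-1,\dots,s+2$. There are at most four of them, all at positions $t$ or later. Since $n-4>4(t-2)$, some $t-1$ cyclically consecutive customers avoid these four. Placing them first gives two tight paths, so the change is zero. Thus $B$ depends only on $\pi_1,\dots,\pi_t$.

By Lemma 3(a), we may assume that $b$ is supported on layers $2,\dots,t$. By adding multiples of equations (2) at positions $2,\dots,t-1$ in turn, we may also assume that $b$ vanishes on the steps. For each other arc $g$, a minimizer in (13) gives a tight prefix whose remaining arcs are listed before $g$. By induction, $b_g=0$. □

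For $t=3$, the first position left open in [9], the formula is particularly simple. Let $E(i,j,k)=\max\{e_k,\ e_j+c_{jk},\ \bar e_i+c_{ij}+c_{jk}\}$. Inequality (14) becomes $\sigma_3\ge\sum u_{ij}w^2_{ij}+\sum v_{jk}w^3_{jk}$, where

$$u_{j-1,j}=0,\qquad v_{jk}=E(j-1,j,k)\quad(k\ne j-1),$$

$$u_{ij}=\min_{k\notin\{i,j,j-1\}}\{E(i,j,k)-v_{jk}\}\quad(i\ne j-1),$$

$$v_{j,j-1}=\min_{i\notin\{j,j-1\}}\{E(i,j,j-1)-u_{ij}\}.$$

These coefficients are computed in $O(n^3)$ time.

## 4. Algorithms

We now allow all positions up to $n$, and we look for a facet that strengthens (12). Such a facet also strengthens (4). The instance is wide, the data are rational, and $n\ge5$. Every path that waits at position $t$ is tight for (12).

The idea is to fix a few customers in such a way that the inequality is tight on all the remaining orderings. Only local variables then need to be lifted.

**Lemma 4.** *Suppose that $|I|=n$ or $n-|I|\ge7$. Let $\sigma_t\ge a^0\cdot w$ be a valid inequality with $a^0$ local, which is tight on $\Pi(\rho,I)$ and on some path waiting at position $t$. Let $V$ be the space of local forms that vanish on all paths. Let $D$ be the set of local vectors $a\perp V$ such that*
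$$a\cdot w(\pi)\le E_t(\pi)\ \text{ for all }\pi,\qquad a\cdot w(\pi)\ge E_t(\pi)\ \text{ for all }\pi\text{ tight for }a^0. \tag{15}$$
*Then $D$ has a vertex, and every vertex $a$ gives a facet-defining strengthening $\sigma_t\ge a\cdot w$.*

**Proof.** The polyhedron $D$ contains the orthogonal projection of $a^0$ on $V^\perp$, and it contains no line. Hence it has a vertex $a$.

Let $b$ vanish on the tight paths of $a$, which include $\Pi(\rho,I)$. We may assume that $b$ is local, by Lemma 3(b) or trivially if $|I|=n$. We may further assume that $b\perp V$. Then $a\pm\epsilon b\in D$ for small $\epsilon$, so $b=0$. The tight paths are thus spanning, and Proposition 2(a) applies. □

By Lemma 1, a basis of $V$ can be obtained by Gaussian elimination.

To handle (15), define a *template* as a word of length $n$ made up of blanks and of at most $6|I|$ distinct customers, subject to two conditions:

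- every customer of $S$ occurs;
- no blank lies at or next to a position of $I$, or next to a customer of $S$.

Every path is obtained by filling the blanks of some template with the missing customers. A local form takes the same value on all the paths obtained from one template.

### 4.1. Arbitrary travel times

Let $K$ be the number of distinct values $E_s(\pi)$ with $s\le t$. Then $K\le1+tn^t$. For nonnegative integer data, we also have $K\le1+\max e_j+t\max c_{ij}$.

**Proposition 5.** *Given a wide instance and $t\ge3$, one can compute a facet-defining strengthening of (12), or establish that no facet has time part $\sigma_t$, in time $2^{O(t)}K$ times a polynomial in the input size.*

**Proof.** We use two known results.

- Following the color coding method of Alon et al. [13], Naor et al. [14] construct, in time $2^{O(k)}n\log n$, a family of colorings of $N$ with $k$ colors such that every set of at most $k$ customers receives distinct colors under some member of the family.
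- Consider a pointed rational polyhedron in $\mathbb R^d$ defined by inequalities of encoding length at most $\varphi$. A vertex can be found with a number of operations and of calls to a separation routine that is polynomial in $d$ and $\varphi$ [15, Chapter 6].

We first look for a path $\rho$ that waits at position $t$. For each coloring with $t$ colors, this is done by dynamic programming over prefixes. A state records the colors used, the last customer and its earliest service time. If no such path exists, Proposition 2(c) shows that there is no facet.

Otherwise, take $I=\{1,\dots,t\}$ if $n-t\ge7$, and $I=\{1,\dots,n\}$ if not. In both cases $|I|\le t+6$. All paths of $\Pi(\rho,I)$ wait at position $t$, so Lemma 4 applies to (12). It remains to separate (15).

A template determines $a\cdot w$, the value $E_t$, and whether (12) is tight. For each coloring with $\min\{n,6|I|\}$ colors, we build the templates with distinct colors from left to right. A state at position $s$ records

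- the last letter, the set of colors used and the subset of $S$ used;
- the value $E_{\min\{s,t\}}$;
- if $s\ge t$, whether (12) is tight.

A transition has the weight of the corresponding variable in $a$, or weight zero if it involves a blank. There are $2^{O(t)}Kn^2$ states. Longest and shortest path computations in this acyclic network give the maximum of $a\cdot w-E_t$ over all paths, and its minimum over the paths tight for (12). This separates (15). □

The algorithm is polynomial for fixed $t$. It is also polynomial for $t=O(\log n)$ when the data are polynomially bounded integers.

### 4.2. Equal travel times

**Proposition 6.** *Consider a wide instance with $n\ge10$ and $c_{ij}=c$ for all distinct $i,j\in N$. For any $t\in\{3,\dots,n\}$, one can compute a facet-defining strengthening of (12), or establish that no facet has time part $\sigma_t$, in time polynomial in the input size.*

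**Proof.** Let $m$ be a customer maximizing $e_m$. Every path starting with $m$ has $E_t=\bar e_m+(t-1)c$. Choose distinct customers $i,j\ne m$ maximizing $\max\{e_j,e_i+c\}$, and let
$$\delta=\bar e_m+(t-1)c-\max\{e_j,e_i+c\}\ge0.$$
Adding $\delta y_{m1}$ to the right-hand side of (12) gives a strengthening $\sigma_t\ge a^0\cdot w$. It is tight on all paths having $m,i,j$ at positions $1,t-1,t$. Let $\rho$ be one of these paths and let $I=\{1,t-1,t\}$. Then $a^0$ is local. Each template contains at most 18 customers, so there are polynomially many templates.

For every path,
$$E_t=\max\Big\{\bar e_{\pi_1}+(t-1)c,\ \max_{2\le s\le t}\{e_{\pi_s}+(t-s)c\}\Big\}.$$
Position 1 is never blank, and $(t-s)c$ is nonincreasing in $s$. By an exchange argument, filling the blanks from left to right in nondecreasing order of $e_j$ minimizes both $E_{t-1}$ and $E_t$ over the paths of a template.

Since position $t$ is never blank, these sorted paths reveal whether some path waits at position $t$. If none does, Proposition 2(c) applies. Otherwise, Lemma 4 applies. Within a template, the sorted path gives the strongest constraint of the first kind in (15), and it is tight for $a^0$ whenever any path of the template is. Hence it suffices to write (15) for the sorted paths. The polyhedron $D$ then has a description of polynomial size, and a vertex is found by linear programming. □

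## 5. Complexity results

The exponential factor in Proposition 5 cannot be avoided in general. We use the fact that Hamiltonian Path is NP-complete and, under ETH, cannot be solved in time $2^{o(\nu)}$ on graphs with $\nu$ vertices [16,17].

**Proposition 7.** *Given an instance with open windows and a position $t$, deciding whether $\mathcal P$ has a facet with time part $\sigma_t$ is NP-complete. This holds even if all travel times are 1 or 2 and all values $e_j$ are integers between $0$ and $n+1$. Under ETH, these instances cannot be decided in time $2^{o(t)}n^{O(1)}$.*

**Proof.** By Proposition 2(c), such a facet exists for $t\ge1$ if and only if some path waits at position $t$. The problem is therefore in NP.

Given a graph $G$ with $\nu$ vertices, take as customers its vertices and one additional node $m$, and let $t=n=\nu+1$. Two vertices of $G$ are at distance 1 if they are adjacent, and at distance 2 otherwise. All remaining travel times are 1. Set $e_0=0$, $l_0=1$, $e_m=n+1$, and $e_j=1$ for the other customers.

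Waiting can occur only at $m$. A path therefore waits at position $n$ if and only if $\pi_n=m$ and $E_{n-1}<n$. This means that $(\pi_1,\dots,\pi_{n-1})$ is a Hamiltonian path of $G$. □

On these instances $K=O(n)$. The dependence $2^{O(t)}$ in Proposition 5 is thus optimal under ETH, up to the constant in the exponent.

## 6. Conclusions

We have extended the polyhedral study of the sequential assignment model to closed time windows and to all positions. For regular instances, a time constraint has a facet-defining strengthening exactly when one feasible path is critical for it. Closed formulas are available for all schedule compatibility constraints, the first three lower bounds and, for closed windows, the last two upper bounds. For wide instances, the remaining lower bounds are obtained by a lifting formula when $n\ge4t-3$, and by an algorithm exponential in $t$ in general. A polynomial algorithm exists when travel times between customers are equal.

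For the remaining time window constraints, our result gives existence but no efficient construction. The algorithms have not been implemented, and the effect of the new facets in branch-and-cut is still to be measured. We also leave open whether, for arbitrary travel times, a facet can be found in polynomial time once a path waiting at position $t$ is supplied.

## Appendix. Proof of Lemma 3

We begin with two observations.

*Separable layers.* Let $M\subseteq N$ with $|M|\ge4$, and suppose that
$$b^s_{ij}-b^s_{ij'}-b^s_{i'j}+b^s_{i'j'}=0\qquad\text{for all distinct }i,i',j,j'\in M. \tag{16}$$
Then $\Delta_{ii'}=b^s_{ij}-b^s_{i'j}$ does not depend on $j\in M\setminus\{i,i'\}$. Choosing $j$ outside $\{i,i',i''\}$ shows that $\Delta_{ii'}+\Delta_{i'i''}=\Delta_{ii''}$. Hence $\Delta_{ii'}=p_i-p_{i'}$ for some numbers $p_i$. It follows that $b^s_{ij}=p_i+q_j$ for some numbers $q_j$ and all distinct $i,j\in M$.

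*Double exchange.* Choose positions
$$u'\notin\{s-2,s-1,s\},\qquad u\notin\{s-1,s,s+1,u'-1,u',u'+1\}.$$
Then $(s-1,s)$ is the only pair of consecutive positions with one member in $\{s-1,u\}$ and the other in $\{s,u'\}$. Take a path with $i,i'$ at positions $s-1,u$ and $j,j'$ at positions $s,u'$. Form four paths by exchanging or not exchanging $i$ with $i'$, and $j$ with $j'$. The alternating sum of $B$ over these four paths is the left-hand side of (16).

(a) For $s>t$, choose $u'>t$, which is possible since $n-t\ge4$. Then choose $u$, which is possible since $n\ge7$. Exchanging positions $s$ and $u'$ does not change $B$, so (16) holds with $M=N$. On all paths we therefore have
$$B=b'\cdot w+\sum_{s>t}\sum_{j\in N}g_{js}y_{js},$$
where $b'$ is supported on layers $2,\dots,t$.

Since $B$ is invariant under the exchange of two positions $s,s'>t$, we get $g_{is}+g_{js'}=g_{js}+g_{is'}$. Hence $g_{js}=\lambda_j+\mu_s$ for some $\lambda$ and $\mu$. The double sum then equals
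$$\sum_j\lambda_j\Big(1-\sum_{s\le t}y_{js}\Big)+\sum_{s>t}\mu_s,$$
which can be written as a form in layers $2,\dots,t$.

(b) Let $M=N\setminus S$, and let $s\ge2$ with $s-1,s\notin I$. Since $n-|I|\ge7$, both $u$ and $u'$ can be chosen outside $I$. The four paths can then be taken in $\Pi(\rho,I)$, so (16) holds on $M$. Subtracting
$$\sum_{i\in M}p_i\sum_kw^s_{ik}+\sum_{j\in M}q_j\sum_kw^s_{kj}$$
leaves only local variables in layer $s$. On paths, the subtracted expression is a combination of the terms $y_{i,s-1}$ and $y_{js}$.

Let $I'$ be the set of positions at distance at least 2 from $I$. If $s\notin I'$ or $j\in S$, then $y_{js}$ agrees on all paths with a local form. The same is true of constants. On all paths we thus have
$$B=b'\cdot w+\sum_{s\in I'}\sum_{j\in M}g_{js}y_{js},$$
with $b'$ local.

On $\Pi(\rho,I)$, exchanging two positions of $I'$ changes no local variable and does not change $B$. As in (a), it follows that $g_{js}=\lambda_j+\mu_s$ for $j\in M$ and $s\in I'$. The double sum then equals
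$$\sum_{j\in M}\lambda_j\Big(1-\sum_{s\notin I'}y_{js}\Big)+\sum_{s\in I'}\mu_s\Big(1-\sum_{j\in S}y_{js}\Big),$$
which agrees on all paths with a local form. □

## References

[1] J.-C. Picard, M. Queyranne, The time-dependent traveling salesman problem and its application to the tardiness problem in one-machine scheduling, Operations Research 26 (1978) 86–110.

[2] H. Abeledo, R. Fukasawa, A. Pessoa, E. Uchoa, The time dependent traveling salesman problem: polyhedra and algorithm, Mathematical Programming Computation 5 (2013) 27–55.

[3] J.J. Miranda-Bront, I. Méndez-Díaz, P. Zabala, Facets and valid inequalities for the time-dependent travelling salesman problem, European Journal of Operational Research 236 (2014) 891–902.

[4] F.J. Soulignac, Revisiting branch-cut-and-price for the minimum latency problem, arXiv:2612.39929.

[5] J.B. Lasserre, M. Queyranne, Generic scheduling polyhedra and a new mixed-integer formulation for single-machine scheduling, in: Proceedings of the 2nd IPCO Conference, 1992, pp. 136–149.

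[6] M. Queyranne, A.S. Schulz, Polyhedral approaches to machine scheduling, Technical Report 408, Technische Universität Berlin, 1994.

[7] M.W.P. Savelsbergh, Local search in routing problems with time windows, Annals of Operations Research 4 (1985) 285–305.

[8] N. Ascheuer, M. Fischetti, M. Grötschel, A polyhedral study of the asymmetric traveling salesman problem with time windows, Networks 36 (2000) 69–79.

[9] G. Heilporn, J.-F. Cordeau, G. Laporte, The Delivery Man Problem with time windows, Discrete Optimization 7 (2010) 269–282.

[10] M. Desrochers, G. Laporte, Improvements and extensions to the Miller–Tucker–Zemlin subtour elimination constraints, Operations Research Letters 10 (1991) 27–36.

[11] J. Golak, A. Schulz, Ride-time inequalities for the event-based formulation of the dial-a-ride problem, arXiv:2611.12134.

[12] M.W. Padberg, On the facial structure of set packing polyhedra, Mathematical Programming 5 (1973) 199–215.

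[13] N. Alon, R. Yuster, U. Zwick, Color-coding, Journal of the ACM 42 (1995) 844–856.

[14] M. Naor, L.J. Schulman, A. Srinivasan, Splitters and near-optimal derandomization, in: Proceedings of the 36th Symposium on Foundations of Computer Science, 1995, pp. 182–191.

[15] M. Grötschel, L. Lovász, A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, 1988.

[16] R. Impagliazzo, R. Paturi, F. Zane, Which problems have strongly exponential complexity?, Journal of Computer and System Sciences 63 (2001) 512–530.

[17] M. Cygan, F.V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, S. Saurabh, Parameterized Algorithms, Springer, 2015, Chapter 14.
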